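# Likelihood-Ratio Thresholds for Detectability in Mobile Target Search with Imperfect Perception

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for an evasive target on a grid by a team that keeps one Bernoulli belief per area and suffers both false alarms and missed detections. Detection means that one belief is at least $1-\delta$ while all others are at most $\delta$. Zhang, Liang and Liu proposed a sufficient condition for almost sure detection by identical searchers. It needs a per-step coverage assumption and is argued for a predictor that equalizes all beliefs. We treat heterogeneous searchers and speed-limited prediction without that assumption. Suppose that the target is no faster than the searchers and moves by doubly stochastic kernels, which the predictor also uses. Then every uniformly exploring search strategy achieves detection against every time-invariant target strategy whenever $((1-\delta)/\delta)^2<\prod_i p_d^i/p_f^i$, where $p_d^i$ and $p_f^i$ are the detection and false-alarm probabilities. This threshold is exact when the grid and the target speed are large enough. With an explicit loss independent of the grid, the guarantee extends to history-dependent target strategies. For identical searchers and the equalizing predictor, with between $2$ and $N-2$ of the $N$ areas covered, we determine both the critical $\delta$ and the critical coverage probability. Below the latter, a strategy can satisfy the earlier condition and still fail.

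## 1 Introduction

Robot teams in surveillance and rescue often store their knowledge as a map with a separate presence probability for each area. Such a map is cheap to update, since a report changes only the area it concerns. When the target moves, prediction keeps blurring the evidence, and the map may never single out one area.

Convergence of beliefs under noisy reports is known for targets that do not move [2, 3]. For moving targets there are guarantees of capture or discovery [4, 5], and optimal tests for the appearance of a moving anomaly [6]. These results do not determine how sharp the map can become.

Zhang, Liang and Liu [1] formalized this question as *$\alpha$-detectability*. Write $\alpha=h(\delta)$, where $h$ is the binary entropy and $0<\delta<1/2$. Suppose that identical searchers cover $C$ areas at each step, each $\lambda$ times, and cover the target with conditional probability at least $\rho$. Their main quantitative result [1, Theorem 2] asserts detectability if $\alpha\ge h(\rho/C)$ and

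$$
\frac{(1-\delta)p_f^\lambda}{\delta p_d^\lambda+(1-\delta)p_f^\lambda}\le\frac{\rho}{C}\le\frac{\rho\delta(1-p_f)^\lambda}{\delta(1-p_d)^\lambda+(1-\delta)(1-p_f)^\lambda}. \tag{1}
$$

We know of no stronger criterion for this problem.

This criterion has three limitations. It forces $\delta>1/(C+1)$, however good the sensors are. Its coverage assumption fails when the target is out of the searchers' one-step reach. Finally, its proof replaces the actual prediction by one that makes all beliefs equal.

Our criteria compare the required log-odds contrast $2\theta=2\ln\frac{1-\delta}{\delta}$ with the team's largest one-step log-likelihood ratio $\Gamma^+=\sum_i\ln(p_d^i/p_f^i)$. We assume $0<p_f^i<p_d^i<1$ throughout, and make three contributions.

- **Sufficient conditions for heterogeneous teams (Theorem 1).** Let the target be no faster than the searchers and move by doubly stochastic kernels that the predictor uses. Every uniformly exploring strategy achieves detection against time-invariant target strategies if $2\theta<\Gamma^+$. It does so against all history-dependent ones if $2\theta\le\Gamma^+-\eta$. The loss $\eta$ is explicit and is at most the largest log diagnostic odds ratio of a single sensor. No coverage or mixing assumption is needed.

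- **A converse (Theorem 2).** If the grid and the target speed are large enough in terms of the individual sensors, one time-invariant target strategy prevents detection whenever $2\theta>\Gamma^+$. A weaker converse holds at every positive speed.

- **Exact thresholds in the setting analyzed in [1] (Theorem 3).** For the equalizing predictor and $2\le C\le N-2$, the critical contrast is $\lambda\ln(p_d/p_f)$, independently of $C$. There is also an explicit critical coverage probability $\rho^*$, which (1) overlooks.

Several ideas come from elsewhere. The scheme of recurrence followed by a favorable observation event is that of [1]. Comparing an approximate filter with the true one in relative entropy goes back to Boyen and Koller [7], who assume mixing. We use Vontobel's concavity of the Bethe entropy [8]. Our reachability lemma adapts an argument of Il'yashenko for interval maps, presented in [9, Proposition 2.1], to vector beliefs. The threshold $\rho^*$ is a logarithmic growth criterion of the kind used for population persistence [10].

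Section 2 collects the tools and Section 3 states the model. Section 4 proves the criteria. Section 5 applies them to a distributed search rule, Section 6 gives examples, and Section 7 concludes.

**Notations:** Vectors are rows. Scalar functions, inequalities and the addition of a scalar act on them coordinatewise. Norms and grid distances are $\ell^\infty$, and $x^+=\max\{x,0\}$. The function $h$ uses base $2$, and all other logarithms are natural. The letter $c$ denotes a positive constant that may change between occurrences.

## 2 Preliminaries

### 2.1 Information Inequalities

Write $D$ for relative entropy and $I$ for mutual information. We use two standard facts about a doubly stochastic matrix $P$. First, replacing $u$ by $uP$ does not decrease the sum of the $j$ smallest coordinates, for any $j$. Second, for jointly convex $\varphi$,

$$
\sum_a\varphi\big((uP)_a,(vP)_a\big)\le\sum_a\varphi(u_a,v_a). \tag{2}
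$$

For each index $a$, let $f_a^0,f_a^1$ be strictly positive laws on a finite set, and put $f_a^b=bf_a^1+(1-b)f_a^0$.

**Lemma 1.** *Let $w$ have law $\pi$. Given $w$, let the variables $o_a$ be independent, with law $f_a^1$ if $a=w$ and $f_a^0$ otherwise. Then $I(w;o)\le\sum_a I_a$, where*

$$
I_a=\pi_aD(f_a^1\|f_a^0)-D(f_a^{\pi_a}\|f_a^0)=(1-\pi_a)D(f_a^0\|f_a^1)-D(f_a^{\pi_a}\|f_a^1).
$$

**Proof.** Mutual information is at most the mean divergence of the conditional law of $o$ from any fixed law. The choice $\bigotimes_a f_a^{\pi_a}$ gives the bound with $I_a=\pi_aD(f_a^1\|f_a^{\pi_a})+(1-\pi_a)D(f_a^0\|f_a^{\pi_a})$. Now take $g=f_a^0$ and $g=f_a^1$ in the identity $\pi_aD(f_a^1\|g)+(1-\pi_a)D(f_a^0\|g)=I_a+D(f_a^{\pi_a}\|g)$. $\square$

**Lemma 2 (Vontobel [8]).** *The function $\sum_a[(1-\pi_a)\ln(1-\pi_a)-\pi_a\ln\pi_a]$ is concave on the probability simplex.*

**Proof.** Its second derivative in a direction $v$ with $\sum_av_a=0$ is $\sum_av_a^2/(1-\pi_a)-\sum_av_a^2/\pi_a$. Applying Cauchy–Schwarz to $v_a=-\sum_{a'\ne a}v_{a'}$ gives $v_a^2/(\pi_a(1-\pi_a))\le\sum_{a'}v_{a'}^2/\pi_{a'}$. Multiply by $\pi_a$ and sum over $a$. $\square$

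### 2.2 A Conditional Borel–Cantelli Lemma

**Lemma 3.** *Let $E_t,E_t'$ be events adapted to a filtration $(\mathcal F_t)$, and suppose that $\mathbb P(\bigcup_{k\ge t}E'_k\mid\mathcal F_t)\ge c$ on $E_t$. Then, almost surely, $E'_t$ occurs infinitely often if $E_t$ does.*

**Proof.** For each $n$, Lévy's zero–one law shows that $\mathbb P(\bigcup_{k\ge n}E'_k\mid\mathcal F_t)$ converges to the indicator of that union. If $E_t$ occurs infinitely often, the limit is at least $c$, so it equals $1$. $\square$

## 3 Problem Formulations

### 3.1 Search Model

The region $\mathcal A$ is an $A_1\times A_2$ grid with $A_1,A_2\ge2$ and $N=A_1A_2$ areas. At each time $t\ge1$, the $m$ searchers and the target move simultaneously, by at most $r_{m,s}\ge1$ and $r_{m,t}\ge1$ respectively. Each searcher then covers the areas within distance $r_s\ge0$ of its position. All three radii are integers, and searchers may share a position. Let $w_t$ be the target's position and $\mathcal C_t$ the set of covered areas.

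Searcher $i$ gives a binary report on each area it covers. The report is positive with probability $p_d^i$ at $w_t$ and $p_f^i$ elsewhere. Reports are independent given the current positions and the past.

**Assumption 1.** $0<p_f^i<p_d^i<1$ for every $i$.

This excludes the cases $p_f^i=0$ and $p_d^i=1$, which [1] allows. Put

$$
\ell_i^+=\ln\frac{p_d^i}{p_f^i},\qquad \ell_i^-=\ln\frac{1-p_f^i}{1-p_d^i},\qquad \Gamma^\pm=\sum_i\ell_i^\pm,\qquad \Gamma=\Gamma^++\Gamma^-.
$$

Let $f_a^1$ and $f_a^0$ be the laws of the current reports $o_a$ on area $a$ when it is occupied and empty. Both are trivial if $a\notin\mathcal C_t$. From any $\tilde b(0)\in(0,1)^{\mathcal A}$, the prior and posterior beliefs evolve by a *prediction* and an *update*:

$$
b(t)=\tilde b(t-1)P_t,\qquad \tilde b_a(t)=b_a(t)\,\frac{f_a^1(o_a)}{f_a^{b_a(t)}(o_a)}. \tag{3}
$$

In terms of the log-odds $x=\ln\frac b{1-b}$, a positive report of searcher $i$ adds $\ell_i^+$ and a negative one subtracts $\ell_i^-$. A tilde always marks a posterior quantity.

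**Definition 1 ([1]).** Let $\alpha=h(\delta)$ with $0<\delta<1/2$, and let $\theta=\ln\frac{1-\delta}\delta$. *Detection* occurs at time $t\ge1$ if some area $a^*$ has $\tilde x_{a^*}(t)\ge\theta$ and every other area has $\tilde x_a(t)\le-\theta$.

### 3.2 Strategies

Let $\mathcal G_t$ be the public history of kernels, searcher positions and reports up to time $t$. Let $\mathcal F_t$ also contain the target's path.

A *target strategy* chooses, as a function of $\mathcal G_{t-1}$, a doubly stochastic matrix $P_t$ with $P_t(a,a')=0$ whenever $\|a-a'\|>r_{m,t}$. The target moves according to $P_t(w_{t-1},\cdot)$, and the same matrix is used in (3). The law of $w_0$ is arbitrary. A randomized choice of kernels is handled by conditioning on its independent seed. The strategy is *time-invariant* if $P_t\equiv P$.

**Remark 1.** A stochastic matrix maps $[0,1]^{\mathcal A}$ into itself exactly when it is doubly stochastic, which is why we use this class. The boundary renormalization in [1] can produce beliefs above $1$. Our class contains, for example, all symmetric displacement laws with infeasible moves replaced by staying put.

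A *search strategy* chooses the joint move from $\mathcal G_{t-1}$ and fresh randomness. It is *uniformly exploring* if every feasible joint move always has conditional probability at least some fixed positive number.

**Definition 2.** A search strategy is *$\alpha$-detectable* against a class of target strategies if detection occurs almost surely against each member of the class.

We ask for which $\alpha$ such search strategies exist, and whether a distributed rule provides one.

## 4 Detectability

We first treat heterogeneous teams under (3), and then the equalizing predictor of [1].

### 4.1 $\alpha$-Detectability Analysis: Heterogeneous Searchers

In Lemmas 4–6, Assumption 1 holds, $r_{m,s}\ge r_{m,t}$, the search strategy is uniformly exploring, and the target strategy is arbitrary. Put $K=(2r_{m,t}+1)^2$ and $n_0=\max\{A_1,A_2\}$.

Every pattern of reports has probability bounded away from zero, wherever the target is. Hence there is $\zeta>0$ with the following property.

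**(P)** Any prescription of moves and reports for the next $n$ steps, made step by step from the public history, is realized with conditional probability at least $\zeta^n$.

The prescription for time $t$ may use $P_t$, since $P_t$ is $\mathcal G_{t-1}$-measurable.

Let $\mathcal G_t^-$ be the public history just before the reports at time $t$. Let $q(t)$ and $\tilde q(t)$ be the true conditional laws of $w_t$ given $\mathcal G_t^-$ and $\mathcal G_t$. Then $q(t)=\tilde q(t-1)P_t$, so a prediction multiplies each of $b$, $1-b$, $q$ and $1-q$ by $P_t$. Pinsker's inequality gives

$$
D(f_a^b\|f_a^{b'})\ge c_0(b-b')^2\quad(a\in\mathcal C_t),\qquad c_0=2\min_i(p_d^i-p_f^i)^2. \tag{4}
$$

The *trail* of an area $a_t$ is the sequence in which $a_k$ maximizes $P_k(a_{k-1},\cdot)$ for $k>t$, with ties broken in a fixed order.

**Lemma 4.** *Along a trail, each of $b$, $1-b$, $q$ and $1-q$ shrinks by a factor of at most $K$ in a prediction and at most $e^\Gamma$ in an update. One can prescribe moves that put all searchers on the trail within $n_0$ steps and keep them there.*

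**Proof.** We have $P_k(a_{k-1},a_k)\ge1/K$, and all likelihood ratios $f_a^1/f_a^0$ lie in $[e^{-\Gamma^-},e^{\Gamma^+}]$. This gives the first claim.

For the second, move each coordinate of each searcher as close as possible to that of $a_k$. Since $r_{m,s}\ge r_{m,t}$, the coordinate advances at full speed in a fixed direction until it matches, and it stays matched afterwards. Matching takes at most $n_0$ steps. $\square$

We call these $n_0$ steps a *chase*. The next two lemmas show that the beliefs cannot all vanish and that two of them cannot saturate.

**Lemma 5.** *There is $\epsilon_1\in(0,1/2)$ such that, almost surely, $\max_a\tilde b_a(t)\ge\epsilon_1$ infinitely often.*

**Proof.** Let $V=\sum_aq_a\ln(q_a/b_a)$, which is at least $-\ln N$. By (2), a prediction does not increase $V$. For the update, Lemma 1 and (4) give

$$
\mathbb E[\tilde V_t\mid\mathcal G_t^-]-V_t=I(w_t;o)-\sum_aq_aD(f_a^1\|f_a^{b_a})\le-c_0\sum_{a\in\mathcal C_t}q_a^2+e^\Gamma\max_ab_a .
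$$

Here $I$ is computed under the conditional law, and we used $\ln(f_a^{b_a}/f_a^0)\le e^\Gamma b_a$.

Suppose that $\max_a\tilde b_a(t)<\epsilon_1$. Then all beliefs stay below $e^{n_0\Gamma}\epsilon_1$ for $n_0$ steps. Choose an area with $\tilde q_a(t)\ge1/N$. By (P) and Lemma 4, its trail is covered at time $t+n_0$ with probability at least $\zeta^{n_0}$, and it then carries $q$-mass at least $c$. Thus, for small $\epsilon_1$,

$$
\mathbb E[\tilde V_{t+n_0}\mid\mathcal G_t]\le\tilde V_t-c\qquad\text{on }\{\max\nolimits_a\tilde b_a(t)<\epsilon_1\}.
$$

Since $V$ is bounded below, optional stopping shows that, from any starting time, the maximum almost surely reaches $\epsilon_1$. $\square$

**Lemma 6.** *Almost surely, the second largest posterior belief does not converge to $1$.*

**Proof.** Put $u=1-b$ and $y=-\ln u$. Fix a margin $B>\max\{\Gamma,\ln(NK)\}$ and a level $s>0$. Implied constants below do not depend on $B$ or $s$. Define $H=\{a:y_a>s\}$, $p=\sum_{a\in H}q_a$ and

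$$
\Phi=U+\chi,\qquad U=\sum_{a\in H}(1-q_a)(y_a-s),\qquad \chi=\sum_{a\in H}(p-q_a)\ln\Big(1-\frac{q_a}p\Big),
$$

with $\chi=0$ if $p=0$. Then $-p\le\chi\le0$, and $\chi$ is a uniformly continuous function of $(q_a)_{a\in H}$.

Call time $t$ *near* if some coordinate of $\tilde y(t-1)$ or $y(t)$ lies in $[s-B,s+B]$. Call it *regular* if it is not near and $|\tilde H_{t-1}|=|H_t|$. Put $g_t=\sum_{a\in H_t\cap\mathcal C_t}(1-q_a(t))^2\le N$. The first three steps prove that

$$
\mathbb E[\tilde\Phi_t\mid\mathcal G_t^-]-\tilde\Phi_{t-1}\le-c_0g_t+\omega(B)+O(e^{-s})+O(1)\mathbf 1\{t\text{ is irregular}\}, \tag{5}
$$

where $\omega$ is deterministic, does not depend on $s$, and tends to $0$ as $B\to\infty$.

*Step 1: an arbitrary time.* Since $-(1-q_a)\ln(1-q_a)\le q_a$, the quantity

$$
\sum_a(1-q_a)\Big(\ln\frac{1-q_a}{u_a}-s\Big)^+
$$

lies between $U-1$ and $U$. Its summand is jointly convex in $(1-q_a,u_a)$. By (2), a prediction therefore raises $U$ by at most $1$.

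Next, $U$ is the conditional mean of $\sum_{a\ne w_t}(y_a-s)^+$, and an update changes each $y_a$ by at most $\Gamma$. So an update raises $U$ by at most $N\Gamma$ in expectation. As $|\chi|\le1$, this proves (5) at irregular times.

*Step 2: a regular prediction.* Primes denote values after the prediction. For $a\in H'$, let $\tau_a=\sum_{j\notin H}P_t(j,a)$. Outside $H$ we have $u_j\ge e^{B-s}$, so

$$
\tau_a\le e^{-B}e^{-(y'_a-s)}. \tag{6}
$$

The block of $P_t$ from $H$ to $H'$ is square, and its column sums are $1-\tau_a$. Its row deficits therefore have the same total as its column deficits, namely $\sum_a\tau_a\le Ne^{-B}<1/K$. In particular, a trail in $H$ continues into $H'$.

Add a nonnegative matrix with these row and column deficits to the block, obtaining a doubly stochastic matrix $Q$. Put $q^*=q|_HQ$, $u^*=u|_HQ$ and $y^*=-\ln u^*$. Then $|q'_a-q_a^*|\le\tau_a$. Also $u'_a\ge u_a^*$, because $u$ is larger outside $H$ than inside. By (6),

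$$
U'\le\sum_{a\in H'}(1-q_a^*)(y_a^*-s)+Ne^{-B}.
$$

Together with the uniform continuity of $\chi$, this gives $\Phi'\le\Phi^*+\omega(B)$, where $\Phi^*$ is computed from $(q^*,u^*)$ on $H'$. Finally,

$$
\Phi=\sum_{a\in H}(p-q_a)\ln\frac{p-q_a}{p\,u_a}+(1-p)\sum_{a\in H}\ln\frac1{u_a}-s(|H|-p).
$$

The matrix $Q$ preserves $p$ and $|H|$, so (2) gives $\Phi^*\le\Phi$.

*Step 3: a regular update.* The set $H$ does not change. For $a\in H$ we have $\ln(f_a^{b_a}/f_a^1)\le e^{\Gamma-s}$, so the expected change of $U$ is

$$
-\sum_{a\in H}(1-q_a)D(f_a^0\|f_a^{b_a})\le-\sum_{a\in H}(1-q_a)D(f_a^0\|f_a^1)+O(e^{-s}).
$$

Suppose that $p>0$. Conditionally on $w_t\in H$, the target has prior $\pi=q|_H/p$, and its posterior $\tilde\pi$ has mean $\pi$. Moreover,

$$
\mathbb E\tilde\chi=p\,\mathbb E\Big[\sum_{a\in H}(1-\tilde\pi_a)\ln(1-\tilde\pi_a)\,\Big|\,w_t\in H\Big].
$$

By Lemma 2 and Jensen's inequality, the expected change of $\chi$ is at most $p$ times the expected loss of Shannon entropy, which is $p\,I(w_t;o\mid w_t\in H)$. Lemma 1 bounds this by

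$$
\sum_{a\in H}\big[(p-q_a)D(f_a^0\|f_a^1)-pD(f_a^{\pi_a}\|f_a^1)\big].
$$

Up to $O(e^{-s})$, the expected change of $\Phi$ is therefore at most

$$
-\sum_{a\in H}\big[(1-p)D(f_a^0\|f_a^1)+pD(f_a^{\pi_a}\|f_a^1)\big]\le-\sum_{a\in H}D(f_a^{q_a}\|f_a^1)\le-c_0g_t,
$$

by convexity and (4). If $p=0$, then $\chi$ stays zero and the same bound holds. This proves (5).

*Step 4: averaging over the level.* Take $s$ uniform on $[R,2R]$, independently of the play. Each time is near with probability at most $4NB/R$.

A prediction raises the $j$-th largest coordinate of $y$ by at most $\ln N$, because the sum of the $j$ smallest coordinates of $u$ does not decrease. Thus $|\tilde H_t|$ can increase only at near times, and it strictly decreases at every other irregular time. The expected number of irregular times up to $T$ is consequently at most $N+O(BT/R)$. Summing (5) and using $\Phi\ge-1$, we obtain

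$$
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb Eg_t=O\big(\omega(B)+e^{-R}+B/R\big). \tag{7}
$$

If $|\tilde H_t|\ge2$, choose $a\in\tilde H_t$ with $\tilde q_a(t)\le1/2$. Its trail is chased with probability at least $\zeta^{n_0}$. If in addition the next $n_0$ times are regular, the trail stays in $H$ by Step 2, and $g_{t+n_0}\ge c$ by Lemma 4. Hence

$$
\zeta^{n_0}\,\mathbb P(|\tilde H_t|\ge2)\le c^{-1}\mathbb Eg_{t+n_0}+\sum_{k=t+1}^{t+n_0}\mathbb P(k\text{ is irregular}).
$$

On the event that the second largest belief tends to $1$, we have $|\tilde H_t|\ge2$ for all large $t$. Averaging over $t$ and applying Fatou's lemma shows that the probability of this event obeys the bound in (7). Let $R\to\infty$ and then $B\to\infty$. $\square$

Near the threshold, the prior must be steered into a very narrow interval using only finitely many report patterns. The next lemma makes this possible.

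Fix a doubly stochastic $P$. It has no transient states. Each irreducible class splits into cyclic classes $S_0,\dots,S_{d-1}$ of equal size, and $P^d$ is primitive on each of them. Suppose that this size is at least $2$. Then $P$ is not a permutation on the class, so two distinct areas $a_0,a_1$ have a common successor. Label the classes so that $a_0,a_1\in S_0$, and fix a set $W\ni a_0$.

A *round* consists of $d$ updates, each followed by a prediction, and maps $\mathbb R^{S_0}$ to itself in log-odds coordinates. We use three rounds:

- In $F$, every update adds $\Gamma^+$ on $W$.
- In $G$, every update subtracts $\Gamma^-$ on $W$.
- The round $G'$ is like $G$, except that its first update adds $\Gamma^+$ at $a_0$ instead.

Only the positivity of $\Gamma^\pm$ matters in the lemma.

**Lemma 7.** *There are $\mu>0$ and a continuous curve $\gamma:\mathbb R\to\mathbb R^{S_0}$ such that $F\gamma(s)=\gamma(s+\mu)$ and all coordinates of $\gamma(s)$ tend to $\pm\infty$ as $s\to\pm\infty$. The closure of every orbit under compositions of $F,G,G'$ contains the whole curve.*

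**Proof.** *Step 1: linearization.* Let $M$ be the prediction in log-odds coordinates, and put $b'=bP$. Then

$$
\frac{\partial M_a}{\partial x_j}=\frac{P(j,a)\,b_j(1-b_j)}{b'_a(1-b'_a)}. \tag{8}
$$

By strict concavity of $b(1-b)$, the sum over $j$ is at most $1$. It is less than $1$ unless $x$ is constant on the predecessors of $a$. Hence $F,G,G'$ are order-preserving and nonexpansive.

Replace $M$ by $M_0(x)=\ln(e^xP)$ to obtain rounds $F_0,G_0$. These are also order-preserving and nonexpansive, and they commute with adding scalars. The odds are a convex function of the belief, and $b\ge e^x/(1+e^{\max x})$. These two facts give

$$
0\le M_0(x)-M(x)\le e^{\max x}. \tag{9}
$$

So $F_0x-Fx$ and $G_0x-Gx$ are nonnegative and $O(e^{\max x})$.

In odds coordinates, $F_0$ and $G_0$ are primitive matrices lying above and below $P^d|_{S_0}$ respectively, and both differ from it. Their Perron roots are thus $e^\mu$ and $e^{-\nu}$ with $\mu,\nu>0$. By the Perron–Frobenius theorem there are vectors $z,z'$ such that $G_0^nx+n\nu$ converges to a point of the line $z+\mathbb R$ for every $x$, and $F_0^nz-n\mu\to z'$.

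*Step 2: two limits.* For fixed $x$ we have $G^nx\le G_0^nx\le O(1)-n\nu$. Summing the errors gives $\|G^{n+k}x-G_0^kG^nx\|=O(e^{-n\nu})$, uniformly in $k$. Therefore $G^nx+n\nu$ is a Cauchy sequence, and

$$
G^nx+n\nu\to z+\kappa(x) \tag{10}
$$

for a scalar $\kappa(x)$. The map $\kappa$ is order-preserving and nonexpansive, and $\kappa(Gx)=\kappa(x)-\nu$. Since $G$ moves points a bounded distance, it follows that $\kappa(x)\to\pm\infty$ when all coordinates of $x$ do.

In the same way, $F^j(z+s-n\mu)\le O(1)+s-(n-j)\mu$. So the images of $z+s-n\mu$ under $F^{n-k}$ and $F_0^{n-k}$ differ by $O(e^{s-k\mu})$. Applying $F^k$ gives

$$
\limsup_{n\to\infty}\|F^n(z+s-n\mu)-F^k(z'+s-k\mu)\|=O(e^{s-k\mu}).
$$

As $k$ is arbitrary, the limit

$$
\gamma(s)=\lim_{n\to\infty}F^n(z+s-n\mu) \tag{11}
$$

exists. It is nondecreasing and $1$-Lipschitz, and $F\gamma(s)=\gamma(s+\mu)$. The case $k=0$ shows that $\gamma(s)=z'+s+O(e^s)$.

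As $s\to\infty$, the corresponding beliefs increase to a fixed point of $F$ in $(0,1]^{S_0}$. Predictions preserve the total belief and these updates decrease no belief, so the updates must leave the fixed point unchanged. It is then invariant under $P^d$, hence constant, and it equals $1$ at $a_0$. Thus $\gamma(s)\to+\infty$.

*Step 3: a periodic set of reachable parameters.* Let $\mathcal R$ be the closure of an orbit, and let $\Sigma$ be the closure of $\kappa(\mathcal R)+\mu\mathbb Z$. Given $k\in\mathbb Z$, Dirichlet's approximation theorem supplies integers $i,j\to\infty$ with $i\mu-j\nu\to k\mu$. For $x\in\mathcal R$, nonexpansiveness, (10) and (11) then give $F^iG^jx\to\gamma(\kappa(x)+k\mu)$. Hence $\gamma(\Sigma)\subset\mathcal R$, and it remains to prove that $\Sigma=\mathbb R$.

*Step 4: there are no gaps.* Choose $G^\circ\in\{G,G'\}$ whose first update, applied to $z'$, gives different values at $a_0$ and $a_1$. The same then holds for $\gamma(s)$ whenever $s\le s_0$, for some $s_0$. The map $\psi=\kappa\circ G^\circ\circ\gamma$ is continuous, nondecreasing and onto $\mathbb R$, and $\psi(\Sigma)\subset\Sigma$.

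Let $s\le s_0$ and $\Delta>0$. By (8), we have $G^\circ(\gamma(s)+\Delta)\le G^\circ\gamma(s)+\Delta$, with strict inequality in some coordinate. Indeed, strictness first appears at a common successor of $a_0$ and $a_1$, and each prediction passes it to all successors. By primitivity it reaches every coordinate after enough further rounds $G$. Since $\gamma(s+\Delta)\le\gamma(s)+\Delta$ and $\kappa=\kappa\circ G^n+n\nu$, we conclude that

$$
\psi(s+\Delta)-\psi(s)<\Delta. \tag{12}
$$

Suppose that $\Sigma\ne\mathbb R$. Being closed, nonempty and periodic, $\Sigma$ has a longest complementary interval, which we may take to the left of $\psi(s_0)$. Its preimage under $\psi$ is an open interval disjoint from $\Sigma$. By (12) that interval is strictly longer, a contradiction. $\square$

To state the main result, let $\eta_1$ be the least positive number of the form $\sum_{i\in J}\ell_i^+-\sum_{i\notin J}\ell_i^-$ with $J\subset\{1,\dots,m\}$, and put

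$$
\eta_2=\Gamma^-+2\ln(2K),\qquad \eta=\min\{\eta_1,\eta_2\}.
$$

Adding searchers to $J$ one at a time shows that $\eta\le\max_i(\ell_i^++\ell_i^-)$.

**Theorem 1.** *Consider the model of Section 3 under Assumption 1, with $r_{m,s}\ge r_{m,t}$. Every uniformly exploring search strategy is $\alpha$-detectable*

*(i) against all time-invariant target strategies, if $2\theta<\Gamma^+$;*

*(ii) against all target strategies, if $2\theta\le\Gamma^+-\eta$.*

*In both cases detection occurs infinitely often, almost surely.*

**Proof.** Let $\mathcal K_\epsilon$ be the set of beliefs whose largest coordinate is at least $\epsilon$ and whose second largest is at most $1-\epsilon$. Almost surely, $\tilde b(t)$ visits $\mathcal K_\epsilon$ infinitely often for some rational $\epsilon>0$. If the maximum is eventually at least $\epsilon_1$, this follows from Lemma 6. Otherwise, by Lemma 5, the maximum crosses $\epsilon_1$ upwards infinitely often, and just before each crossing it lies in $[e^{-\Gamma}\epsilon_1,\epsilon_1)$.

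By (P) and Lemma 3, it suffices to prescribe moves and reports leading from $\mathcal K_\epsilon$ to detection in a bounded number of steps. Bounds may depend on $\epsilon$, on the model parameters and, in case (i), on $P$. By Lemma 4, the largest belief stays bounded away from zero over any bounded number of steps.

We will use the following *finishing step*. Suppose that all searchers can cover an area $a^*$ and that the prior satisfies

$$
x_{a^*}\ge\theta-\Gamma^+,\qquad \max_ax_a\le-\theta. \tag{13}
$$

Then positive reports at $a^*$ and negative reports elsewhere produce detection.

*Preparation.* Prescribe only negative reports, and gather the searchers by one chase. From then on they move together. The sum of the two smallest coordinates of $1-b$ does not decrease, so the second largest belief stays at most $1-\epsilon/2$.

Suppose that there is no detection and that $\max_a\tilde x_a\ge\theta-\Gamma^+$. Then either the largest log-odds lies in $[\theta-\Gamma^+,\theta)$, or the second largest belief lies in $(\delta,1-\epsilon/2]$. In both cases some belief is bounded away from $0$ and $1$. By Lemma 4, chasing its trail lowers the total belief by at least $c$. The total is at most $N$. After boundedly many steps we therefore have either detection or

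$$
\max_a\tilde x_a<\theta-\Gamma^+<-\theta. \tag{14}
$$

We continue from (14).

*Case (ii) with $\eta=\eta_1$.* On every covered area, prescribe the report pattern that adds $\eta_1$. Repeatedly chase the trail of the currently largest belief. The total belief does not decrease, so the largest belief stays bounded away from zero. As long as all prior log-odds are below $\theta-\Gamma^+$, each chase raises the total by at least $c$. Hence, within bounded time, some prior satisfies $x_{a^*}\ge\theta-\Gamma^+$ for the first time.

The preceding posterior log-odds were below $\theta-\Gamma^++\eta_1\le-\theta$, so (13) holds. On uncovered areas they were below $\theta-\Gamma^+$. Thus $a^*$ is within distance $r_{m,t}$ of an area just covered. Since $r_{m,s}\ge r_{m,t}$, the team can cover $a^*$ and finish.

*Case (ii) with $\eta=\eta_2$.* Chase the trail of the largest belief with negative reports, and then stay on it. Keep all reports off the trail negative. Let $\xi$ be the prior log-odds on the trail, and prescribe as follows.

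- If $\xi\ge\theta-\Gamma^+$, finish.
- If $\xi\le-\theta-\Gamma^+$, make all reports on the trail positive.
- Otherwise, make them all negative.

All log-odds stay at most $-\theta$ until the finishing step. Since the beliefs are below $1/2$, a prediction lowers the log-odds along the trail by at most $\ln(2K)$.

A positive step raises $\xi$ by at least $\Gamma^+-\ln(2K)>0$, so the initial run of positive steps is bounded. A negative step removes at least $c$ from the total belief, so the ensuing run of negative steps is bounded too. Unless we have finished, a negative step is then followed by a positive one. After these two steps,

$$
\xi>-\theta-\Gamma^--2\ln(2K)=-\theta-\eta_2\ge\theta-\Gamma^+,
$$

and we finish.

*Case (i).* Track the cyclic class containing the largest belief as $P$ carries it around its cycle. It exchanges no belief with the other areas. Keep all reports on those areas negative, so that their log-odds stay below $-\theta$. If the tracked class is a single area, chase it and prescribe positive reports there until detection occurs.

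Otherwise, move the team to the area $a_0$ of Lemma 7, and let $W$ be the set it covers from there. Continue with negative reports until the tracked class is $S_0$ and all its beliefs are bounded below. By primitivity this takes bounded time, after which the prior log-odds on $S_0$ lie in a fixed compact set.

Let $\gamma_k(s)$ be the prior on the tracked class after $k$ steps of the round $F$ started at $\gamma(s)$. Choose the least $s$ for which

$$
\max_{1\le k\le d}\ \max_a\gamma_k(s)_a=-\Gamma^+/2.
$$

Let $k$ be the least index attaining this maximum, and let $a^*$ be an area where it is attained. Then $\gamma_{k-1}(s)<-\Gamma^+/2$ in every coordinate. For $k\ge2$ this follows from the choice of $k$, and for $k=1$ from $\gamma_0(s)=\gamma_d(s-\mu)$ and the choice of $s$. Hence $a^*$ has a predecessor in $W$, and the team can cover it in one move.

Since $\theta-\Gamma^+<-\Gamma^+/2<-\theta$, these $k$ steps lead to (13) from every point of an open neighborhood of $\gamma(s)$. By Lemma 7, each initial vector is mapped into that neighborhood by some composition of rounds. By continuity and compactness, finitely many compositions suffice, so the number of steps is bounded. $\square$

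**Remark 2.** Definition 1 concerns the beliefs, and we do not claim that the first peak is at the target. If $P$ is primitive in case (i), however, almost surely infinitely many detections have $a^*=w_t$. To see this, begin the prescription with $N^2$ steps of negative reports. Its length $n$ and its peak are determined at the start, and $P^n>0$. We can therefore also prescribe a target path to that peak, at the cost of a bounded factor in probability.

**Remark 3.** Some condition on the speeds is needed in (ii). Suppose that the target's speed is unrestricted, $\tilde b(0)\equiv1/2$ and $N>m(2r_s+2r_{m,s}+1)^2$. Then permutation kernels can keep one belief equal to $1/2$ out of sight forever.

We now turn to the converse. The *block condition* says that $\mathcal A$ can be partitioned into sets of diameter at most $r_{m,t}$, each containing at least

$$
(4r_s+1)^2+(2r_s+1)^2\max_i\ell_i^-/\ell_i^+
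$$

areas. It holds when $r_{m,t}$, $A_1$ and $A_2$ are large enough in terms of this number, whatever the team size.

**Theorem 2.** *Let Assumption 1 hold. There is a time-invariant target strategy against which no search strategy ever achieves detection, if either*

*(i) $2\theta>\Gamma^++\Gamma^-$; or*

*(ii) $2\theta>\Gamma^+$ and the block condition holds.*

**Proof.** Given a partition into blocks, let the target move to a uniformly chosen area of its current block. This kernel is doubly stochastic, and every prior is constant on each block.

For (i), pair consecutive areas along a row-by-row snake path, using one triple at the first turn if $N$ is odd. The blocks have diameter $1$ and contain at least two areas. Posterior log-odds within a block differ by at most $\Gamma^++\Gamma^-$, whereas detection requires a difference of at least $2\theta$.

For (ii), use the partition from the block condition. Fix $a^*$, and let $E$ consist of the areas in its block at distance greater than $2r_s$ from it. Then $|E|\ge(2r_s+1)^2\max_i\ell_i^-/\ell_i^+>0$. Consider

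$$
\tilde x_{a^*}-\frac1{|E|}\sum_{a\in E}\tilde x_a.
$$

A searcher $i$ that covers $a^*$ covers no area of $E$, so it contributes at most $\ell_i^+$. Any other searcher $i$ contributes at most $(2r_s+1)^2\ell_i^-/|E|\le\ell_i^+$. The difference is therefore at most $\Gamma^+<2\theta$. $\square$

The partition used in (i) shows that, for point sensors ($r_s=0$) with $p_d^i+p_f^i\le1$, the block condition holds on every grid and at every target speed. Theorems 1 and 2 together give the following.

**Corollary 1.** *Suppose that Assumption 1 and the block condition hold, and that $r_{m,s}\ge r_{m,t}$. Against time-invariant target strategies, an $\alpha$-detectable search strategy exists for $\alpha>\alpha^*$ and does not exist for $\alpha<\alpha^*$, where*

$$
\alpha^*=h\left(\frac1{1+\prod_{i=1}^m\sqrt{p_d^i/p_f^i}}\right).
$$

*For identical sensors, the least team size that achieves $\alpha$-detectability against all target strategies lies between $2\theta/\ell^+$ and $\lceil2\theta/\ell^++1+\ell^-/\ell^+\rceil$.*

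### 4.2 $\alpha$-Detectability Analysis: Homogeneous Searchers with Equalized Priors

Now let the sensors be identical, and replace the prediction in (3) by the rule analyzed in [1]:

$$
b_a(t)=\frac1N\sum_{j\in\mathcal A}\tilde b_j(t-1). \tag{15}
$$

The target may follow any motion, unrelated to (15). We no longer assume exploration or any relation between the speeds. Put $\rho_t=\mathbb P(w_t\in\mathcal C_t\mid\mathcal F_{t-1})$.

**Assumption 2.** At each step exactly $C\ge2$ areas are covered, each by $\lambda$ searchers.

Let $L_a=f_a^1(o_a)/f_a^0(o_a)$, which equals $1$ on uncovered areas, and put $Z=\frac1N\sum_aL_a$. Write $\mathbb E_0$ for expectation when all covered areas are empty, and define

$$
\rho^*=\frac CN\cdot\frac{\mathbb E_0[-\ln Z]}{\mathbb E_0[(Z-1)\ln Z]}.
$$

The variable $Z$ is nonconstant and $\mathbb E_0Z=1$. Hence $\mathbb E_0\ln Z<0<\mathbb E_0[Z\ln Z]$, which gives $0<\rho^*<C/N$.

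**Theorem 3.** *Let Assumptions 1 and 2 hold, with identical sensors and prediction (15). For any search strategy and target motion:*

*(i) If $2\theta<\lambda\ell^+$ and $\rho_t\ge\rho^*$ for all $t$, then almost surely detection with $a^*=w_t$ occurs infinitely often.*

*(ii) If $C\le N-2$ and $2\theta>\lambda\ell^+$, then detection never occurs.*

*(iii) If $C\le N-2$ and $\rho_t\le\rho'$ for all $t$, for a constant $\rho'<\rho^*$, then for every $\alpha\in(0,1)$ there is positive probability that detection never occurs.*

**Proof.** Let $x_t$ be the common prior log-odds, which is $\mathcal F_{t-1}$-measurable. Its increments $\Delta_t=x_{t+1}-x_t$ are bounded. Put $Z'=\frac1N\sum_aL_a^{-1}$. By (9) and the symmetry $M(-x)=-M(x)$,

$$
\Delta_t=\ln Z+O(e^{x_t}),\qquad \Delta_t=-\ln Z'+O(e^{-x_t}). \tag{16}
$$

By continuity and (16), all-positive reports give $\Delta_t\ge c$ and all-negative reports give $\Delta_t\le-c$, uniformly in $x_t$.

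If the target is covered, symmetry among the covered areas shows that the law of $Z$ has density $\frac1C\sum_{a\in\mathcal C_t}L_a=1+\frac NC(Z-1)$ with respect to its law under $\mathbb E_0$. Therefore

$$
\mathbb E[\ln Z\mid\mathcal F_{t-1}]=\frac NC\,\mathbb E_0[(Z-1)\ln Z]\,(\rho_t-\rho^*). \tag{17}
$$

Let $\mathbb E_1$ refer to the auxiliary law in which all covered areas are occupied, so that $\mathbb E_1Z'=1$. If exactly one covered area is empty, the same computation shows that the mean of $\ln Z'$ is

$$
\mathbb E_1\big[(1+\tfrac NC(Z'-1))\ln Z'\big]\ge\mathbb E_1[Z'\ln Z']>0.
$$

Emptying more areas makes $Z'$ stochastically larger. Since $C\ge2$, at least one covered area is empty, and so $\mathbb E[\ln Z'\mid\mathcal F_{t-1}]\ge c$.

(i) For large $|x_t|$, these estimates bound the conditional drift of $|x_t|$ above by $O(e^{-|x_t|})$. Also $\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}]\ge c$. As in Lamperti's recurrence method [11], Taylor expansion gives

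$$
\mathbb E\big[\sqrt{|x_{t+1}|}\mid\mathcal F_{t-1}\big]-\sqrt{|x_t|}\le O(e^{-|x_t|})-c|x_t|^{-3/2}\le0
$$

outside a compact interval. If $x_t$ eventually stayed outside this interval, $|x_t|$ would converge by the supermartingale convergence theorem. This is impossible, because all-positive reports recur almost surely. So the interval is visited infinitely often.

The recursion for $x_t$ does not depend on which $C$ areas are covered. Apply Lemma 7 with $P(a,a')\equiv1/N$, with $|W|=C$, and with $\lambda\ell^\pm$ in place of $\Gamma^\pm$. The curve $\gamma$ then runs through all constant vectors. By compactness, from the recurrent interval a report sequence of bounded length takes $x_t$ into $(\theta-\lambda\ell^+,-\theta)$, and it has probability at least $c$.

At the next step the target is covered with probability at least $\rho^*$. Positive reports at the target and negative reports elsewhere then give detection at $w_t$. Lemma 3 completes the argument.

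(ii) For any $a^*$, some other area $a$ is uncovered, and $\tilde x_{a^*}-\tilde x_a\le\lambda\ell^+<2\theta$.

(iii) By (16) and (17), there is $\underline x<\theta-\lambda\ell^+$ below which the drift of $x_t$ is at most $-c$. No detection is possible while $x_t<\underline x$. Since the increments are bounded, for small $\epsilon>0$ the process $e^{\epsilon x_t}$ is a supermartingale until $x_t$ reaches $\underline x$. From below $\underline x-1$, it therefore avoids that level forever with probability at least $1-e^{-\epsilon}$.

Finitely many all-negative steps lead below $\underline x-1$ with positive probability. They cause no detection, because $2\le C\le N-2$ makes each posterior value occur at least twice. $\square$

**Remark 4.** The right inequality in (1) forces $e^\theta<C$, so $C\ge2$ and the condition $\alpha\ge h(\rho/C)$ means $\rho/C\le\delta$. The left inequality then gives $2\theta\le\lambda\ell^+$. Theorem 3(i) removes the restriction $e^\theta<C$ and the coupling between $\delta$ and $\rho$. Under Assumption 1, it covers all parameters allowed by [1, Theorem 2] except the boundary $2\theta=\lambda\ell^+$ and the range $\rho<\rho^*$. Section 6.2 shows that a strategy can indeed fail in that range.

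## 5 A Distributed Detectable Search Strategy

In Algorithm 1 of [1], each searcher keeps its previous action with probability $\beta\in(0,1)$. Otherwise it acts randomly with probability $\varepsilon\in(0,1)$ and greedily with the remaining probability. The guarantee given there is conditional on the coverage assumption. Theorem 1 removes this condition when the predictor uses the target's actual kernel.

**Corollary 2.** *Consider the model of Section 3 under Assumption 1, with $r_{m,s}\ge r_{m,t}$. Let the searchers apply the above rule independently, drawing random actions uniformly from their feasible moves. Then both conclusions of Theorem 1 hold, whatever utility the greedy step uses.*

**Proof.** Every feasible joint move has conditional probability at least $\big((1-\beta)\varepsilon/(2r_{m,s}+1)^2\big)^m$, so the strategy is uniformly exploring. $\square$

## 6 Numerical Examples

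### 6.1 Evaluation of the Thresholds

Take three identical searchers, unit speeds, and the three sensor settings used in [1]. The table gives rounded values of $\alpha$ computed from the formulas above.

| $(p_d,p_f)$ | Impossible below (Theorem 2(i)) | Guaranteed above, time-invariant strategies | Guaranteed above, all strategies |
|---|---|---|---|
| $(0.95,\,0.02)$ | $0.0006$ | $0.030$ | $0.203$ |
| $(0.8,\,0.1)$ | $0.042$ | $0.253$ | $0.592$ |
| $(0.6,\,0.2)$ | $0.342$ | $0.638$ | $0.869$ |

For comparison, let $r_s=1$. By Remark 4, the criterion of [1] requires $e^\theta\le\sqrt{47.5}$ if $\lambda=1$, and $e^\theta<C\le13$ if $\lambda\ge2$. In all three settings it therefore needs $\alpha>h(1/14)\approx0.371$.

### 6.2 Necessity of the Coverage Threshold

Take a $2\times2$ grid, prediction (15), and two point sensors with $p_d=1/2$ and $p_f=1/2000$. Independently at each step, the searchers occupy the top row with probability $0.99$ and the bottom row otherwise. The coverage assumption of [1] holds with $C=2$, $\lambda=1$ and $\rho=0.01$. For $\delta=0.45$ we have $\alpha\ge h(\rho/C)$, and (1) reads $0.0012\ldots\le0.005\le0.0058\ldots$.

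Let the target rest in the bottom row, so that $\rho_t=0.01$. Some report is positive with probability at most $0.006$, and always $Z<501$. If both reports are negative, then $Z<0.751$. Hence

$$
\mathbb E\ln Z\le0.994\ln0.751+0.006\ln501<0.
$$

By (17), $\rho<\rho^*$, so Theorem 3(iii) shows that this strategy fails with positive probability.

This contradicts the intermediate claim in the proof of [1, Theorem 2] that the given strategy detects the target under equalized priors. That proof infers recurrence from a positive drift of the total belief, whereas recurrence is governed by the drift of its logarithm. The example does not exclude the existence of another successful strategy.

## 7 Conclusions

For nondegenerate sensors, correctly modeled doubly stochastic motion and searchers at least as fast as the target, uniform exploration guarantees detection against time-invariant strategies whenever $2\theta<\Gamma^+$. Under the block condition, no search strategy improves this threshold. For history-dependent strategies our guarantee loses $\eta$, and the range $\Gamma^+-\eta<2\theta\le\Gamma^+$ remains open. Without the block condition, the critical contrast for time-invariant strategies lies between $\Gamma^+$ and $\Gamma^++\Gamma^-$. For the equalizing predictor with $2\le C\le N-2$, we determined both the critical contrast and the critical coverage probability.
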